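# Minimax Regret of Human-Machine Teams with Private Information and Costly Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by decisions in which a person is advised by several algorithms, we study a cooperative contextual bandit whose context is split among the players. Each of $m$ machines sees $d$ private bits and has $N$ policies for turning them into a binary recommendation. A human, who has her own private context and $M$ policies, then chooses one of $K$ actions. Each machine may also send $B$ side bits over the $T$ rounds. The analysis faces two obstacles: (i) the machines can encode past observations in their recommendations, and (ii) the resulting conversation is long and fully adaptive. For the first, we construct instances in which signaled information must be paid for in regret. For the second, we prove a lower bound on detecting one correlated column among many by an interactive protocol. Let $L=K\log M$ and $\ell=\min\{d,N\}$. For every fixed $m$, provided $d\ge5\log_2N$ and $M\ge(KN^m)^{21}$, the minimax regret is, up to constant factors,
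$$\min\Big\{T,\ \sqrt{TLN^m},\ (\ell L)^{1/3}T^{2/3},\ \sqrt{TL}+T\sqrt{\ell L/B}\Big\}.$$
In particular, without side bits, $2/3$ is the best exponent of $T$ compatible with polylogarithmic dependence on the number of policies, even when each machine has only $O(\log N)$ private bits.

## 1 Introduction

Many decisions are made by a person who is advised by algorithms. A physician may receive one alert from an imaging model and another from a laboratory model, and combine them with what she learns at the bedside. None of the three sees the data of the others, and they must learn from outcomes how to work together. In this paper, we determine the minimax regret of such a team.

Bordt and von Luxburg (2022) model the case of one machine as a two-player contextual bandit. If the contexts are pooled, the regret grows as $\sqrt T$ and is logarithmic in the number of policies. With private contexts, their algorithm pays the square root of the number of machine policies, and they ask whether this number can be moved inside the logarithm. Their lower bound uses as many distinct recommendations as there are policies, and they leave the difficulty of one-bit recommendations open. They also note that players might encode information in their moves. This matters most when the input of a machine is a short digital record, since a few rounds then suffice to disclose it.

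### 1.1 Brief Problem Statement and Challenges

In each round, $m$ machines observe private contexts and issue binary recommendations. The human sees the recommendations and her own context, and takes an action whose reward is shared. The team competes with the best combination of policies from given classes. The players may use arbitrary strategies while learning, and the machines have a limited budget of side bits.

The first challenge is that a recommendation has two uses. It affects the current reward, and it can carry a message about earlier contexts. When all strategies have nearly the same value, as in the usual hard instances for bandits, such messages are almost free. A tight lower bound must make every encoding expensive.

The second challenge is interaction. The human can report which of her policies look promising, and the machines can tailor their messages to them. This creates dependence among the likelihood ratios of competing hypotheses, so the standard second-moment proof of the factor $\log M$ does not apply.

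### 1.2 Main Results and Contributions

To price signaling, we mix informative rounds with calibration rounds, which a machine cannot tell apart. A calibration round pays fully only if the human can predict the rule that the machine is using. A predictable rule reveals nothing about the machine's past. To handle interaction, we give the observer a weak Gaussian view of the machines' data. This makes the log-likelihood ratio nearly additive over pairs of hypotheses, which restores the second-moment argument.

**Main Contributions.** We make three contributions. First, we find the minimax regret for all horizons and communication budgets when the human's class is polynomially larger than the machines' (Theorem 1). The upper and lower bounds differ by a factor $O(\sqrt m)$ and by no logarithms. For one machine with an unrestricted context and no side bits, this raises the lower bound from $\sqrt{TN}$ to the optimal $\sqrt{TKN\log M}$, using one-bit recommendations.

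Second, we show that private information changes the exponent of $T$. With short machine contexts, or with two or more machines, there is a range of horizons on which the regret is of exact order $(\ell K\log M)^{1/3}T^{2/3}$. Recovering the rate of a centralized learner takes $\Omega(\ell T)$ side bits, which is the cost of disclosing every context.

Third, we prove a detection lower bound for interactive protocols that has the sharp logarithmic factor and measures information only under the null hypothesis (Theorem 2).

**Related Work.** The closest work is Bordt and von Luxburg (2022). They prove the upper bound $\sqrt{2TKN\log(NM)}$, which we use, and the lower bound $c\sqrt{TN}$ described above. They conjecture that their upper bound is tight for binary recommendations and actions when $M=N$. We prove tightness when $M\ge(KN)^{21}$ and make no claim about $M=N$.

Signaling through actions is common in multiplayer bandits with collisions (Boursier and Perchet, 2019). For the adversarial model without collision information, Bubeck et al. (2020) conjectured a $T^{2/3}$ barrier, but Gan (2026) obtains square-root regret. When rounds, rather than features, are divided among agents, near-optimal regret needs very little communication (Wang et al., 2020). Our upper bounds adapt explore-then-commit learning (Langford and Zhang, 2007) and label-efficient prediction (Cesa-Bianchi et al., 2005). The new part of Theorem 1 is the lower bound. It uses the prescriptions of Nayyar et al. (2013), capacity per unit cost (Verdú, 1990), and information direct sums (Bar-Yossef et al., 2004; Braverman et al., 2016).

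Our work is also related to distributed correlation testing. Hadar et al. (2019) show that detecting correlation $\rho$ in one known pair of coordinates takes $\Omega(\rho^{-2})$ bits of interaction. Dagan and Shamir (2018) study an unknown pair when samples are divided among machines. The logarithmic factor for a single learner with expert advice is due to Ito (2024) and Chase et al. (2025). Our Gaussian observation comes from stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022). Girish et al. (2023) also reveal extra information to control posterior covariances in a protocol.

We state the model and the main theorem in §2, and study the detection problem in §3. The upper bound is proved in §4 and the lower bound in §5. We conclude in §6. Supporting lemmas are proved in the appendices.

**Notations.** Logarithms are natural unless marked, $[n]=\{1,\dots,n\}$, and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive universal constants. We write $\operatorname{avg}$ for a uniform average. Densities on finite sets are relative to the uniform law, and $\mathrm{KL}(p)$ is the divergence of $p$ from that law.

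## 2 Problem Formulation

### 2.1 Interaction Protocol

Round $t\in[T]$ proceeds as follows.

1. The human broadcasts an instruction in $[N]^m$.
2. A tuple $(x_t^1,\dots,x_t^m,z_t,Y_t)$ is drawn from an unknown law, independently of the past. Machine $i$ sees $x_t^i\in\{0,1\}^d$. The human sees $z_t$, which lies in an arbitrary set.
3. The machines simultaneously broadcast recommendations $r_t^i\in\{\pm1\}$.
4. The human chooses $a_t\in[K]$. Everyone sees $a_t$ and the reward $Y_t(a_t)\in[0,1]$.
5. The machines may broadcast side bits. The public history determines who speaks and when the exchange ends. Each machine sends at most $B$ side bits in the whole game.

The players share a random seed, and each move may depend on everything the mover has seen. Step 1 is the coordination device of Bordt and von Luxburg (2022), by which the human can tell each machine which policy to run. We allow $d=\infty$, meaning unrestricted machine contexts.

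### 2.2 Minimax Regret

Machine $i$ has a class of at most $N$ policies $f^i:\{0,1\}^d\to\{\pm1\}$. The human has a class of at most $M$ policies $g$, each mapping $(r,z)$ to an action. The classes are common knowledge. The regret is
$$\mathrm{Reg}=T\max_{f^1,\dots,f^m,g}\mathbb E\,Y\big(g(f^1(x^1),\dots,f^m(x^m),z)\big)-\mathbb E\sum_{t=1}^TY_t(a_t).$$
Let $R_T$ be its infimum over team strategies, in the worst case over classes and laws.

**Assumption 1.** We have $K\ge2$, the number $N\ge2$ is a power of two, $d\ge5\log_2N$, and $M\ge(KN^m)^{21}$.

Requiring $N$ to be a power of two is only a convenience, since rounding $N$ down loses a factor that depends on $m$ alone. We have not optimized the exponent 21.

**Theorem 1.** *Let $L=K\log M$, $\ell=\min\{d,N\}$, and*
$$\Psi=\min\Big\{T,\ \sqrt{TLN^m},\ (\ell L)^{1/3}T^{2/3},\ \sqrt{TL}+T\sqrt{\ell L/B}\Big\},$$
*where the last term is infinite if $B=0$. Under Assumption 1, for all $T\ge1$ and $B\ge0$,*
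$$c\,\Psi/\sqrt m\ \le\ R_T\ \le\ C\,\Psi .$$

Fix $m$ and let $B=0$. The $T^{2/3}$ term is the smallest exactly when $\ell L\le T\le LN^{3m}/\ell^2$. For unrestricted contexts, this range is a single point with one machine, and is polynomially long with two or more.

Now take $K=2$, $d=5\log_2N$ and $M=(2N^m)^{21}$. The regret is always $O((\log N)^{2/3}T^{2/3})$, and it is $\Omega(T^{2/3})$ at $T=N$. So the number of policies can be moved inside the logarithm at the rate $T^{2/3}$, and at no smaller power of $T$.

Finally, if $N$ and $T/L$ both tend to infinity, the centralized rate $O(\sqrt{TL})$ requires $B=\Omega(\ell T)$.

## 3 Detection under Information Constraints: A Detour

Let $\mathcal A=\{\pm e_1,\dots,\pm e_\kappa\}\subset\mathbb R^\kappa$. Alice holds a uniform $U\in\{\pm1\}^T$. Bob independently holds $Z=(Z_1,\dots,Z_J)$, whose columns are independent and uniform on $\mathcal A^T$. Both may use private randomness.

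A *probe protocol* produces a transcript $\tau$, with values in a finite set, by performing steps of three kinds in a fixed order.

- Alice or Bob sends a message that depends on the sender's data and the transcript so far. Each speaks at most $2T$ times.
- A public random variable is drawn from a law that depends only on the transcript so far.
- For each $t\in[T]$ there is one probe. The transcript so far determines $a_t\in\mathcal A\cup\{0\}$, and a sign $y_t$ is published. Under $P_\theta$, where $\theta\in\mathbb R^J$, its conditional mean is $\tanh(U_t\sum_j\theta_j\langle a_t,Z_{jt}\rangle)$.

Fix $\rho\in(0,1/2]$ and let $\beta=\operatorname{artanh}\rho\le2\rho$. We write $P_0$ for the law at $\theta=0$ and $P_j$ for the law at $\theta=\beta e_j$. Under $P_j$, the sign $y_t$ has conditional mean $\rho U_t\langle a_t,Z_{jt}\rangle$. Let $\bar P=\operatorname{avg}_jP_j$, and let $I_0$ denote mutual information under $P_0$.

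**Theorem 2.** *There are universal constants $c_0>0$ and $J_0$ with the following property. Suppose that $J\ge J_0$, that $I_0(Z;\tau)\le T\log J$, and that $k$ satisfies*
$$k\ge\kappa TJ^{-1/20},\qquad \rho^2k\le c_0\kappa\log J .$$
*Then the laws of $\tau$ satisfy $\mathrm{TV}(\bar P,P_0)\le I_0(U;\tau)/k+1/10$.*

*Proof.* We take $c_0=10^{-6}$. The probability $P_0(\tau\mid U,Z)$ is a function of $(\tau,U)$ times a function of $(\tau,Z)$. Hence $U$ and $Z$ are independent given $\tau$ under $P_0$. Let $p_\tau$ and $b_{\tau,j}$ be the posterior densities of $U$ and $Z_j$ under $P_0$.

We introduce four supporting lemmas, proved in Appendix A. The first settles short horizons.

**Lemma 1.** *If $T\le\sqrt J$, then $\mathrm{TV}(\bar P,P_0)\le\frac{8}{\log J}\big(2\rho^2I_0(U;\tau)/\kappa+1\big)$.*

This implies the theorem when $T\le\sqrt J$. From now on let $T>\sqrt J$, and put $\Gamma=J^{1/20}$ and $q=k/\kappa$. Then
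$$T\ge\Gamma^{10},\qquad k\ge q\ge T/\Gamma,\qquad\beta^2q\le4c_0\log J,\qquad\beta^2T\le\Gamma\log J.\tag{1}$$
Asymptotic notation refers to $J\to\infty$, uniformly in everything else.

Let $X$ be $U$ or a single column $Z_j$. To *truncate $X$ at level $k$* is to modify the protocol as follows. Whenever the next message of the holder of $X$ would raise the original $P_0$-posterior density, evaluated at the true $X$, above $e^k$, the holder sends $\bot$ instead and the protocol stops. We set $a_t=0$ for the omitted probes.

**Lemma 2.** *Truncation at any level $k>0$ has the following properties under $P_0$.*

*(a) The symbol $\bot$ is sent with probability at most $(I_0(X;\tau)+1)/k$.*

*(b) With probability at least $1-4Te^{-k}$, the posterior density of $X$ in the new protocol is everywhere at most $e^{2k}$ after every step.*

*(c) The posterior of the other player's data after a given prefix is unchanged, and the information about those data in the transcript does not increase.*

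We truncate $U$ at level $k$. Under every $P_\theta$, the two protocols can be coupled to agree until $\bot$ is sent. Writing tildes for the new protocol, every event $E$ satisfies
$$\bar P(E)\le\tilde{\bar P}(E\text{ or }\bot)\le P_0(E)+\tilde P_0(\bot)+\mathrm{TV}(\tilde{\bar P},\tilde P_0).$$
By Lemma 2(a) and $1/k=o(1)$, it suffices to prove that the last term is $o(1)$. We work with the truncated protocol and drop the tildes.

Let $O=\eta U+\sqrt\eta\,G$, where $G$ is standard Gaussian in $\mathbb R^T$ and $\eta$ is uniform on $[1/(2\Gamma),1/\Gamma]$, both drawn independently. We give the observer all of $(\tau,Z,\eta,O)$. Define
$$v_{jt}=y_t\langle a_t,Z_{jt}\rangle,\qquad w=\sum_j\theta_jv_j,\qquad\Phi(x)=\log\mathbb E_{U\sim p_\tau}e^{\langle x,U\rangle}.$$
On the full data, $dP_\theta/dP_0=\prod_te^{U_tw_t}/\cosh w_t$. Under $P_0$, the observer's posterior for $U$ is proportional to $p_\tau(u)e^{\langle O,u\rangle}$. The observer's log-likelihood ratio is therefore
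$$\psi(\theta)=\Phi(O+w)-\Phi(O)-\sum_t\log\cosh w_t.\tag{2}$$

Let $\lambda=\frac12\log\Gamma$ and $\epsilon=\Gamma^{-1/2}$. Let $\mathcal G_j$ be the event that $\psi(\beta e_j)\le\lambda$ and that $\psi(se_j)\ge-\lambda$ for all $s\in[0,\beta]$. The next lemma says that the true column does not stand out much.

**Lemma 3.** *We have $\operatorname{avg}_jP_j(\mathcal G_j^c)=o(1)$.*

The last lemma says that two columns barely interact.

**Lemma 4.** *Let $\mathcal E_{jl}$ be the event that $\mathcal G_j$ and $\mathcal G_l$ hold and $|\psi(\beta e_j+\beta e_l)-\psi(\beta e_j)-\psi(\beta e_l)|>\epsilon$. Then $\operatorname{avg}_{j\ne l}P_0(\mathcal E_{jl})=o(1/\Gamma)$.*

Put $\Lambda_j=e^{\psi(\beta e_j)}\mathbf 1_{\mathcal G_j}\le\sqrt\Gamma$ and $\Lambda=\operatorname{avg}_j\Lambda_j$. Lemma 3 gives $\mathbb E_0\Lambda=1-o(1)$. For $j\neq l$, the identity $\mathbb E_0e^{\psi(\beta e_j+\beta e_l)}=1$ gives $\mathbb E_0\Lambda_j\Lambda_l\le e^\epsilon+\Gamma P_0(\mathcal E_{jl})$. By Lemma 4,
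$$\mathbb E_0\Lambda^2\le\Gamma/J+e^\epsilon+o(1)=1+o(1).$$
Thus $\mathbb E_0(\Lambda-1)^2=o(1)$. The observer's likelihood ratio for $\bar P$ is at least $\Lambda$, so $\mathrm{TV}(\bar P,P_0)\le\mathbb E_0(1-\Lambda)_+=o(1)$. ∎

In the range covered by Theorem 2, detection requires Alice to reveal on the order of $\kappa\rho^{-2}\log J$ nats. Up to constants, she can do no better than to send raw coordinates of $U$, however much the players interact.

## 4 Warm-up: Three Learning Methods

We prove the upper bound of Theorem 1. The bound $R_T\le T$ is trivial, and each other term of $\Psi$ has its own method. There are at most $N^mM\le M^2$ joint policies.

A machine can *describe* a context with $\ell$ bits, by sending either the context or the outputs of its $N$ policies. From these descriptions the human can compute the action of every joint policy.

**Learning without disclosure.** Treat the machines as one player with $N^m$ policies. The algorithm P2-EXP4 (Bordt and von Luxburg, 2022, Theorem 4) has regret at most $\sqrt{2TKN^m\log(N^mM)}\le2\sqrt{TLN^m}$.

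**Disclosure through recommendations.** We may assume $T\ge\ell L$, since otherwise the third term exceeds $T$. Let $n=\lceil(T/\ell)^{2/3}L^{1/3}\rceil\ge L$. The human plays uniformly random actions for $n$ rounds. In the next $n\ell$ rounds, the machines use their recommendations to describe their first $n$ contexts. The human then computes importance-weighted estimates of all joint policy values and instructs the team to follow the best one.

Each summand of an estimate lies in $[0,K]$ and has variance at most $K$. By Bernstein's inequality and a union bound, the selected policy has expected gap at most $C\sqrt{L/n}$. The regret is at most
$$n(\ell+1)+CT\sqrt{L/n}\le C(\ell L)^{1/3}T^{2/3}.$$

**Disclosure through side bits.** We may assume $B\ge\ell$, since otherwise the fourth term exceeds $T$. Split the horizon into $n=\min\{T,\lfloor B/\ell\rfloor\}$ nonempty blocks of length at most $\lceil T/n\rceil$. For each block, the human draws a joint policy from the weights of EXP4, and the team follows it throughout the block. After the first round of the block, the machines describe their contexts with side bits, and the human performs the EXP4 update for that round.

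The expected gaps of the $n$ drawn policies are nonnegative and sum to at most $\sqrt{2nK\log(N^mM)}$ (Lattimore and Szepesvári, 2020, Theorem 18.1). The regret is therefore at most $4T\sqrt{L/n}\le C(\sqrt{TL}+T\sqrt{\ell L/B})$.

Choosing the best method gives $R_T\le C\Psi$. ∎

## 5 Lower Bound for the Team Game

### 5.1 Construction of Hard Instances

**Machine policies.** Let $D$ be the largest power of two with $2D\le N$ and $4D+1\le d$. Either $2D=N$ or $8D\ge d$. In both cases $D\ge\ell/8$ and $N/(2D)\le2^{2D}$.

Let $\mathbb F$ be the field with $2^{2D}$ elements, and let $(\omega_o)_{o\in\mathbb Z_{2D}}$ be a basis of $\mathbb F$ over $\mathbb F_2$. We identify $\mathbb F^2$ with $\mathbb F_2^{4D}$. A machine context is a pair $(u,\zeta)\in\{\pm1\}\times\mathbb F_2^{4D}$, which fits in $d$ bits. Every machine has the class $\mathcal F$ of the $N$ policies
$$f_{\gamma,o}(u,\zeta)=u\cdot(-1)^{\langle(\omega_o,\gamma\omega_o),\,\zeta\rangle},$$
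where $o\in\mathbb Z_{2D}$ and $\gamma$ ranges over a fixed set of $N/(2D)$ field elements.

**Rounds.** Let $\kappa=\lfloor K/2\rfloor$ and $J=\lfloor M/N^m\rfloor$. Assumption 1 gives $J\ge(KN^m)^{20}$ and $J\ge\sqrt M$. We identify the actions with $\mathcal A$, together with $0$ if $K$ is odd. Rewards have the form $(1+y)/2$ for a random sign $y$.

There is a null instance $P_0$, and an instance $P_{f,j}$ for each $f=(f^1,\dots,f^m)\in\mathcal F^m$ and $j\in[J]$. Each round has one of the following types.

- *Probe*, with probability $1/2$. The machines get independent uniform contexts. The human sees the type and an independent uniform $z\in\mathcal A^J$. For action $a$, the sign $y$ has mean $\rho\prod_if^i(x^i)\,\langle a,z_j\rangle$ under $P_{f,j}$ and mean $0$ under $P_0$.
- *Calibration of machine $i$*, with probability $1/(2m)$ for each $i$. A uniform pair $(\sigma,\zeta)$ is drawn. Machine $i$ gets $(\sigma,\zeta)$ with probability $1/2$, and an independent uniform context otherwise. The other machines get independent uniform contexts. The human sees the type and $\zeta$. In every instance, $y$ has mean $\sigma\langle a,e_1\rangle$.

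**Human policies.** The policy $g_{f,j}$ plays $(\prod_ir^i)z_j$ in a probe round and $r^if^i(1,\zeta)e_1$ in a calibration round of machine $i$. There are $N^mJ\le M$ such policies.

When the machines follow $f$, this policy achieves $\mathbb Ey=1/2$ in calibration rounds. No strategy does better, because with probability $1/2$ nobody observes $\sigma$. Under $P_{f,j}$ it also achieves the largest possible value $\mathbb Ey=\rho$ in probe rounds. Regret is thus nonnegative in all these instances.

**The transcript.** Consider a deterministic team strategy. For the analysis, we insert into the public history an announcement $\nu_t$, placed just after the instruction of round $t$. It gives the type of the round and, in a calibration round, the pair $(\sigma,\zeta)$. The players do not use it, except through their own contexts. Let $\tau$ be the resulting transcript, and let $\mathcal H_t$ be its part before $\nu_t$.

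For every round, the private data of machine $i$ consist of a context $\tilde x_t^i$ used only in a probe round, and an independent context and coin used only in a calibration round. The private data of the human are her probe contexts $Z\in\mathcal A^{T\times J}$. Under $P_0$, every entry of $\tau$ is generated from the earlier entries and the data of at most one player. The data of the $m+1$ players are therefore independent given any prefix of $\tau$.

For $f\in\mathcal F^m$, define $U_f\in\{\pm1\}^T$ by $U_{f,t}=\prod_if^i(\tilde x_t^i)$. For fixed $f$, the game is a probe protocol with $P_j=P_{f,j}$. The machines together are Alice, who holds $U_f$ and generates the rest of their data privately. The human is Bob. In a calibration round, the probe vector is $0$ and the actual reward is a public random variable. Bob's messages are instructions and actions, so
$$I_0(Z;\tau)\le T\log(KN^m)\le T\log J.\tag{3}$$

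### 5.2 Theoretical Results

*Proof of the lower bound in Theorem 1.* We first state two supporting lemmas, proved in Appendix B. Let $\mathrm{Reg}_0$ be the regret under $P_0$. Let $F_t^i$ be the *rule* of machine $i$ in round $t$, namely the map from its current context to its recommendation. This map is determined by the machine's earlier observations. Write $F_t=(F_t^i)_{i\in[m]}$.

The first lemma prices the information that recommendations carry about the past.

**Lemma 5.** *We have $\sum_tI_0(F_t;r_t\mid\mathcal H_t,\nu_t)\le24m\,\mathrm{Reg}_0$.*

The second shows how thinly all information is spread over the hypotheses.

**Lemma 6.** *We have $\operatorname{avg}_fI_0(U_f;\tau)\le m(24\,\mathrm{Reg}_0+B)/D+T/N^m$.*

Write $R=R_T$. The model contains the two-armed stochastic bandit, so $R\ge c\sqrt T$ (Auer et al., 2002, §5). If $T$ or $J$ is below a universal constant, then $\Psi\le C\sqrt T$ and we are done. We may thus assume that both are large. Choose
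$$k=10\min\Big\{T,\ \frac{m(96R+B)}D+\frac T{N^m}\Big\},\qquad\rho=\min\Big\{\frac12,\ \sqrt{\frac{c_0\kappa\log J}k}\Big\}.$$
Since $k\le10T$, we may assume $\rho\sqrt T\ge20$. We also have $k\ge T/N^m\ge\kappa TJ^{-1/20}$.

Take a strategy with regret at most $2R$ on all our instances. Fixing its randomness gives a deterministic strategy with $\mathrm{Reg}_0+\operatorname{avg}_{f,j}\mathrm{Reg}_{f,j}\le4R$. Both terms are nonnegative, so each is at most $4R$.

Lemma 6 and the trivial bound $I_0(U_f;\tau)\le T$ give $\operatorname{avg}_fI_0(U_f;\tau)\le k/10$. By (3), Theorem 2 applies for each $f$. Averaging over $f$ yields
$$\mathrm{TV}\big(\operatorname{avg}_{f,j}P_{f,j},\,P_0\big)\le1/5\tag{4}$$
for the laws of $\tau$.

Let $n$ be the number of probe rounds, and let $W$ be the sum of their signs $y_t$. Under $P_{f,j}$, the sum $W$ is at most $\rho n$ plus a martingale of variance at most $T$. Hence $\mathbb E_{f,j}(W-\rho n)_+\le\sqrt T$. The statistic $\min\{W_+,\rho n\}$ is a function of $\tau$, lies in $[0,\rho T]$, and has mean at most $\sqrt T$ under $P_0$. By (4),
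$$\operatorname{avg}_{f,j}\mathbb E_{f,j}W\le\rho T/5+2\sqrt T .$$
Calibration rounds contribute nonnegative regret, so
$$4R\ge\tfrac12\big(\rho T/2-\rho T/5-2\sqrt T\big)\ge\rho T/10 .$$

If $\rho=1/2$, then $R\ge T/80$. Otherwise $R^2k\ge cLT^2$. The bound $k\le10T$ then gives $R\ge c\sqrt{TL}$. The other bound on $k$ has three terms, and the largest of them gives one of
$$R^3\ge\frac{c\,\ell LT^2}{m},\qquad R^2\ge\frac{c\,\ell LT^2}{mB},\qquad R^2\ge c\,TLN^m .$$
Together with $R\ge c\sqrt{TL}$, each of these implies $R\ge c\Psi/\sqrt m$. ∎

The three terms in Lemma 6 correspond to the three methods of §4. Information can be bought with regret, sent as side bits, or obtained by trying policies one at a time. For fixed $m$, no other scheme improves on the best of these by more than a constant factor.

## 6 Conclusion

We have determined the minimax regret of a human advised by a fixed number of machines with private information, for every horizon and communication budget. Two ideas give the lower bound: (i) calibration rounds convert signaled information into regret, and (ii) a weak Gaussian observation decouples the hypotheses of an interactive detection problem. The result requires the human's class to be polynomially larger than the machines' joint class, and the hard instances give her a long context. It does not give the exact rate for classes of equal size or for short human contexts, and it leaves a gap of $\sqrt m$ when the team grows.

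## Appendix A: Proofs of Detection Results

We use the Donsker–Varadhan inequality
$$\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g.\tag{5}$$

Let $V\in[-1,1]^T$ have independent mean-zero coordinates. For an orthogonal projection $\Pi$ of rank $r$ and an independent standard Gaussian $G$, Hoeffding's lemma gives
$$\mathbb Ee^{|\Pi V|^2/4}=\mathbb Ee^{\langle\Pi G,V\rangle/\sqrt2}\le\mathbb Ee^{|\Pi G|^2/4}=2^{r/2}.\tag{6}$$
For a symmetric matrix $A$ of operator norm at most one, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$\mathbb P\big(|V^\top AV-\mathbb EV^\top AV|>x\big)\le2\exp\big(-c\min\{x^2/T,x\}\big).\tag{7}$$
For fixed $\tau$ and a fresh uniform $Z_j$, the vector $v_j$ is of this kind, with $\mathbb Ev_{jt}^2\le1/\kappa$.

### A.1 Proof of Lemma 1

Fix $\tau$, and define on $\mathcal A^T$ the density
$$h(z)=\mathbb E_{U\sim p_\tau}\prod_t\big(1+\rho U_ty_t\langle a_t,z_t\rangle\big).$$
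It is the output law of a memoryless channel with input law $p_\tau$. Put $\mu_t=\mathbb E_{p_\tau}[U_t\mid U_{<t}]$. By the chain rule, convexity, and $\mathrm{KL}\le\chi^2$, followed by Pinsker's inequality,
$$\mathrm{KL}(h)\le\frac{\rho^2}\kappa\sum_t\mathbb E\mu_t^2\le\frac{2\rho^2}\kappa\mathrm{KL}(p_\tau).$$

Let $\mathbb E_z$ denote the uniform average, and put $\delta_j=(1-b_{\tau,j})_+\in[0,1]$. Then $P_j(\tau)/P_0(\tau)=\mathbb E_z[hb_{\tau,j}]\ge1-\mathbb E_z[h\delta_j]$. Hence $\mathrm{TV}(P_j,P_0)\le\mathbb E_0\mathbb E_z[h\delta_j]$. For $x>0$, inequality (5) and Pinsker's inequality give
$$x\,\mathbb E_z[h\delta_j]\le\mathrm{KL}(h)+e^x\,\mathbb E_z\delta_j\le\mathrm{KL}(h)+e^x\sqrt{\mathrm{KL}(b_{\tau,j})/2}.$$

The columns of $Z$ are independent, so $\operatorname{avg}_j\mathbb E_0\mathrm{KL}(b_{\tau,j})\le T\log J/J\le2J^{-1/4}$. Also $\mathbb E_0\mathrm{KL}(p_\tau)=I_0(U;\tau)$. Take $x=(\log J)/8$ and average over $\tau$ and $j$. ∎

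### A.2 Proof of Lemma 2

In this proof, $p_\pi$ denotes the original posterior density of $X$ after a prefix $\pi$. It changes only when the holder of $X$ speaks.

(a) Along the prefixes, $1/p_\pi(X)$ is a positive supermartingale for the filtration generated by $(X,\pi)$. So $\log p_\pi(X)$ is a submartingale. Since $-x\log x\le1/e$, we have $\mathbb E_0(\log p_\tau(X))_+\le I_0(X;\tau)+1/e$. Doob's maximal inequality gives the claim.

(b) Let $\pi$ be a prefix of the new protocol that ends with the holder's $s$-th message. Let $\pi^\circ$ be $\pi$ with a final $\bot$, if any, removed. The stopping rule ensures that $\tilde P_0(\pi\mid X=x)\le e^kP_0(\pi^\circ)$ for every $x$. If the new posterior density exceeds $e^{2k}$ somewhere, it follows that $\tilde P_0(\pi)<e^{-k}P_0(\pi^\circ)$. For each $s$, the numbers $P_0(\pi^\circ)$ sum to at most two. Now sum over $s\le2T$.

(c) The factor of $P_0(\pi\mid U,Z)$ that depends on the other player's data $X'$ is unchanged. The new transcript is a function of $(\tau,X)$, and $I_0(X';\tau,X)=I_0(X';\tau)$. ∎

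### A.3 Proof of Lemma 3

Let $\Sigma(x)=\nabla^2\Phi(x)$. This is the covariance matrix of the law $p^x$ proportional to $p_\tau(u)e^{\langle x,u\rangle}$. Let $\Sigma^\circ(x)$ be obtained from it by capping the eigenvalues at two.

**Step 1: a trace bound.** We claim that
$$\operatorname{tr}\Sigma^\circ(x)\ge T-228k\qquad\text{if }p_\tau\le e^{2k}\text{ and }|x|^2\le8k.\tag{8}$$
By (5) and Hoeffding's lemma, the mean of any law $p$ on $\{\pm1\}^T$ has squared norm at most $2\mathrm{KL}(p)$. Let $H=\mathrm{KL}(p^x)$. Jensen's inequality gives $\Phi(x)\ge-2|x|\sqrt k$. Hence
$$H=\mathbb E_{p^x}\big[\log p_\tau(U)+\langle x,U\rangle\big]-\Phi(x)\le2k+|x|\sqrt{2H}+2|x|\sqrt k\le3k+2|x|^2+H/2,$$
and so $H\le38k$.

Let $\Pi$ project onto the eigenvectors of $\Sigma(x)$ with eigenvalue above two, and let $r$ be its rank. By (5) and (6), $\operatorname{tr}(\Pi\Sigma(x))\le4H+2r$. Capping therefore removes at most $4H$ from the trace. Since $\operatorname{tr}\Sigma(x)\ge T-2H$, the claim follows.

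**Step 2: curvature at one point.** Fix $j$ and truncate $Z_j$ at level $k'=T/\Gamma^3$. Primes refer to this protocol, and we write $v=v_j$. By Lemma 2(b,c), outside an event of $P_0'$-probability at most $8Te^{-k'}$, we have $p_\tau\le e^{2k}$ and $b_{\tau,j}\le e^{2k'}$. Condition on such a transcript and on $\eta$.

Let $Q$ be the law of $(Z_j,U,O)$ with $Z_j$ replaced by an independent uniform column. We have $|O|^2\le8T/\Gamma\le8k$ unless $|G|^2>3T$, which has probability at most $e^{-T/3}$.

The matrix $\Sigma^\circ(O)-I$ has operator norm at most one. Its diagonal is nonpositive, because $\Sigma^\circ\preceq\Sigma$. When $|O|^2\le8k$, (8) therefore shows that $v^\top(\Sigma^\circ(O)-I)v$ has conditional mean at least $-228q$ under $Q$. By (7) and (1),
$$Q\big(v^\top(\Sigma(O)-I)v<-229q\big)\le3e^{-cT/\Gamma^2}.$$

Fix $s\in[0,2\beta]$. The conditional $P_0'$-law of $(Z_j,U,O+sv)$ has a density relative to $Q$ whose second moment is at most
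$$e^{2k'}e^{s^2T/\eta}\le\exp(2k'+8\Gamma^2\log J).$$
Let $\mathcal B_s$ be the event $v^\top(\Sigma(O+sv)-I)v<-229q$. Note that $T/\Gamma^2=\Gamma k'$ and $k'\ge T^{7/10}\ge\Gamma^7$. The Cauchy–Schwarz inequality, together with the excluded transcripts, thus gives $P_0'(\mathcal B_s)\le e^{-k'/2}$ for large $J$.

The second moment of $dP_j'/dP_0'$ is at most $(1+\rho^2)^T\le e^{\Gamma\log J}$. A second use of Cauchy–Schwarz gives $P_j'(\mathcal B_s)\le T^{-2}$.

**Step 3: the whole segment.** Put $\varphi(s)=\psi(se_j)$. By (2),
$$\varphi''(s)\ge v^\top(\Sigma(O+sv)-I)v\ge-T.$$
By Step 2, the negative part of $\varphi''+229q$ has expected integral at most $2\beta/T$ over $[0,2\beta]$. By Markov's inequality, this integral is at most $2\beta q$ with $P_j'$-probability $1-o(1)$. In that case, by (1) and the choice of $c_0$,
$$\varphi'(s)\le\varphi'(s')+460\beta q\le\varphi'(s')+\frac{\lambda}{3\beta}\qquad(0\le s\le s'\le2\beta).$$

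Under $P_j'$, both $e^{-\varphi(\beta)}$ and $e^{\varphi(2\beta)-\varphi(\beta)}$ have mean one. So with probability $1-o(1)$ we also have $\varphi(\beta)\ge-\lambda/3$ and $\varphi(2\beta)-\varphi(\beta)\le\lambda/3$.

The mean value theorem on $[\beta,2\beta]$ now gives $\varphi'\le2\lambda/(3\beta)$ on $[0,\beta]$. Since $\varphi(0)=0$, we get $\varphi(\beta)\le\lambda$. We also get $\varphi(s)\ge\varphi(\beta)-2\lambda/3\ge-\lambda$ on $[0,\beta]$. Thus $P_j'(\mathcal G_j^c)=o(1)$.

**Step 4: removing Bob's truncation.** Let $\bot'$ be the event that Bob stops the protocol. Outside this event, $\psi$ is the same function in both protocols, by Lemma 2(c). On $\mathcal G_j$, the observer's likelihood ratio is at most $\sqrt\Gamma$. Therefore
$$P_j(\mathcal G_j^c)\le P_j'(\mathcal G_j^c)+P_j'(\mathcal G_j\cap\bot')\le o(1)+\sqrt\Gamma\,P_0'(\bot').$$
By Lemma 2(a), the average of $P_0'(\bot')$ over $j$ is at most $(T\log J/J+1)/k'\le2\Gamma^{-7}$. ∎

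### A.4 Proof of Lemma 4

Let $\theta=se_j+s'e_l$ with $s,s'\in[0,\beta]$. Put $\Delta=\partial_s\partial_{s'}\psi(\theta)$ and $\xi=(\Sigma(O+w)-I)v_j$. By (2),
$$|\Delta|=\Big|\langle\xi,v_l\rangle+\sum_tv_{jt}v_{lt}\tanh^2w_t\Big|\le|\langle\xi,v_l\rangle|+4\beta^2T.\tag{9}$$

**Step 1: the length of $\xi$.** We work under $P_\theta$. Given $U$, $Z$ and the transcript before $y_t$, the term $v_{jt}U_t$ has variance at most one and mean
$$\langle a_t,Z_{jt}\rangle\tanh\big(s\langle a_t,Z_{jt}\rangle+s'\langle a_t,Z_{lt}\rangle\big).$$
These means are functions of $(\tau,Z)$. Orthogonality of martingale increments gives $\mathbb E_\theta\operatorname{Var}(\langle v_j,U\rangle\mid\tau,Z)\le T$.

Realize $O$ as the value at time $\eta$ of a Brownian motion $(O_x)_{x\ge0}$ with drift $U$. Given $(\tau,Z)$ and the path up to time $x$, the posterior mean of $\langle v_j,U\rangle$ is $\langle v_j,\nabla\Phi(O_x+w)\rangle$. This is a bounded martingale. By Itô's formula, its quadratic variation grows at rate $|\Sigma(O_x+w)v_j|^2$. Hence
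$$\int_0^\infty\mathbb E_\theta|\Sigma(O_x+w)v_j|^2\,dx\le\mathbb E_\theta\operatorname{Var}(\langle v_j,U\rangle\mid\tau,Z)\le T.$$
The density of $\eta$ is at most $2\Gamma$, so $\mathbb E_\theta|\xi|^2\le6\Gamma T$. Let $\mathcal C_\theta$ be the event $\psi(\theta)\ge-2\lambda-1$. A change of measure gives
$$\mathbb E_0\big[|\xi|^2\mathbf 1_{\mathcal C_\theta}\big]\le6e\,\Gamma^2T.\tag{10}$$

**Step 2: the direction of $\xi$.** We work under $P_0$. The vector $\xi$ is a function of $(\tau,Z_j,O+w)$. Since $U$ and $Z_l$ are independent given $(\tau,Z_j)$,
$$I_0(Z_l;\tau,Z_j,O+w)\le I_0(Z_l;\tau\mid Z_j)+I_0(Z_l;O+w\mid\tau,Z_j,\eta,U).$$
The first term averages to at most $T\log J/(J-1)$ over $l\ne j$. The second concerns a Gaussian channel with input $s'v_l$ and noise variance $\eta\ge1/(2\Gamma)$. It is therefore at most $\beta^2T\Gamma\le\Gamma^2\log J$.

We now apply (5) and (6), with $Z_l$ replaced by an independent copy in the reference law, as in Russo and Zou (2016). With $\xi/|\xi|=0$ when $\xi=0$, and using $T\ge\Gamma^{10}$, this gives
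$$\operatorname{avg}_{j\ne l}\mathbb E_0\langle\xi/|\xi|,v_l\rangle^2\le4\Big(\frac{T\log J}{J-1}+\Gamma^2\log J+1\Big)\le CT\Gamma^{-8}\log J.\tag{11}$$
Combining (9), (10) and (11) by Cauchy–Schwarz, we obtain
$$\operatorname{avg}_{j\ne l}\mathbb E_0\big[|\Delta|\mathbf 1_{\mathcal C_\theta}\big]\le CT\Gamma^{-3}\sqrt{\log J}.\tag{12}$$

**Step 3: integration.** On $\mathcal E_{jl}$, the integral of $|\Delta|$ over $[0,\beta]^2$ exceeds $\epsilon$. Choose $s_0$ so that its integral over $[0,s_0]^2$ equals $\epsilon$. Throughout this smaller square,
$$\psi(\theta)\ge\psi(se_j)+\psi(s'e_l)-\epsilon\ge-2\lambda-1.$$
So $\mathcal E_{jl}$ implies $\iint_{[0,\beta]^2}|\Delta|\mathbf 1_{\mathcal C_\theta}\ge\epsilon$. By Markov's inequality, (12) and (1),
$$\operatorname{avg}_{j\ne l}P_0(\mathcal E_{jl})\le C\epsilon^{-1}\beta^2T\,\Gamma^{-3}\sqrt{\log J}\le C\Gamma^{-3/2}(\log J)^{3/2}=o(1/\Gamma).\qquad∎$$

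## Appendix B: Proofs for the Team Game

### B.1 Proof of Lemma 5

We work under $P_0$ and condition on $\mathcal H_t$. For machine $i$, let $\bar F$ be the conditional mean of its rule $F_t^i$, and define
$$h(\zeta)=\tfrac12\big(\bar F(1,\zeta)-\bar F(-1,\zeta)\big),\qquad\delta_t^i=1-\mathbb E_\zeta|h(\zeta)| .$$

**Regret controls $\delta_t^i$.** In a calibration round of machine $i$, we have $\mathbb E[\sigma r_t^i\mid\zeta]=h(\zeta)/2$. Write $\langle a_t,e_1\rangle=A_0+A_1r_t^i$, where $|A_1|\le1$. The pair $(A_0,A_1)$ depends only on $\zeta$, the human's private history, and the other recommendations. Given $\zeta$, it is therefore independent of $(\sigma,r_t^i)$.

It follows that $\mathbb Ey\le(1-\delta_t^i)/2$ in such a round, whereas the benchmark has $\mathbb Ey=1/2$. The round has this type with probability $1/(2m)$, and the reward is $(1+y)/2$. Probe rounds contribute no regret under $P_0$. Thus
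$$\sum_{t,i}\mathbb E_0\,\delta_t^i\le8m\,\mathrm{Reg}_0.\tag{13}$$

**The quantity $\delta_t^i$ controls information.** Define the public rule $F^\circ(u,\zeta)=u\operatorname{sgn}h(\zeta)$, with $\operatorname{sgn}0=1$. The context $x_t^i$ is uniform and independent of $F_t^i$. Hence $\mathbb E[F_t^i(x_t^i)F^\circ(x_t^i)]=1-\delta_t^i$, and the two rules disagree at $x_t^i$ with probability $\delta_t^i/2$.

Let $\alpha$ and $\alpha^\circ$ be the probabilities that $F_t^i(x_t^i)=1$ and that $F^\circ(x_t^i)=1$, given $(F_t,\nu_t)$. Then $\mathbb E|\alpha-\alpha^\circ|\le\delta_t^i/2$, and $\alpha^\circ$ does not depend on $F_t$.

Whatever $\nu_t$ is, the context is a fresh uniform draw with probability at least $1/2$. Since $F^\circ$ is balanced, $\alpha^\circ\in[1/4,3/4]$. The divergence between the two Bernoulli laws is thus at most
$$\frac{(\alpha-\alpha^\circ)^2}{\alpha^\circ(1-\alpha^\circ)}\le\frac{16}3|\alpha-\alpha^\circ|.$$

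The recommendations are independent given $(F_t,\nu_t)$. Mutual information is at most the expected divergence from any reference law that does not depend on $F_t$. We conclude that $I_0(F_t;r_t\mid\mathcal H_t,\nu_t)\le3\sum_i\mathbb E_0\delta_t^i$. Summing over $t$ and using (13) proves the lemma. ∎

### B.2 Proof of Lemma 6

**Step 1: blocks of hypotheses.** For $f=(f_{\gamma_i,o_i})_{i\in[m]}$ and $h\in\mathbb Z_{2D}$, write $f+h=(f_{\gamma_i,o_i+h})_{i\in[m]}$. Let $\bar U=(U_{f+h})_{h=0}^{D-1}$, and let $\bar U_t\in\{\pm1\}^D$ be its part in round $t$. For nonempty $S\subseteq\{0,\dots,D-1\}$,
$$\prod_{h\in S}U_{f+h,t}=\prod_i\chi_{f,S}^i(\tilde x_t^i),\qquad\text{where }\chi_{f,S}^i=\prod_{h\in S}f_{\gamma_i,o_i+h}.$$
The function $\chi_{f,S}^i$ is a character of the context space. Its frequency in $\zeta$ is $(\omega,\gamma_i\omega)$ with $\omega=\sum_{h\in S}\omega_{o_i+h}\ne0$. It is therefore nonconstant, and it determines $\gamma_i$ and the set $o_i+S$. In particular, $\bar U$ is uniform.

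We claim that each tuple of characters $(\chi^1,\dots,\chi^m)$ arises from at most $D$ pairs $(f,S)$. Given the set $o_1+S$, there are at most $D$ choices of $o_1$, and each determines $S$. The other $o_i$ are then determined, because no nonzero translation fixes $S$. Indeed, otherwise $S$ would contain a coset of a nontrivial subgroup of $\mathbb Z_{2D}$, and every such coset meets $\{D,\dots,2D-1\}$.

**Step 2: the chain rule.** Under $P_0$, only the machines' messages carry information about $\bar U$, and the side bits carry at most $mB$ nats. The data of later rounds are independent of everything up to $r_t$. Thus
$$\sum_{h=0}^{D-1}I_0(U_{f+h};\tau)\le I_0(\bar U;\tau)\le mB+\sum_tI_0(\bar U_{<t};r_t\mid\mathcal H_t,\nu_t)+\sum_tI_0(\bar U_t;r_t\mid\mathcal H_t,\nu_t,\bar U_{<t}).\tag{14}$$
Given $(\mathcal H_t,\nu_t)$, the past affects $r_t$ only through $F_t$. By Lemma 5, the first sum over $t$ is at most $24m\,\mathrm{Reg}_0$.

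**Step 3: information about the current context.** The vector $\bar U_t$ is independent of $(\mathcal H_t,\nu_t,\bar U_{<t},F_t)$. Conditioning on $F_t$ can therefore only increase the terms of the last sum in (14). After this conditioning, calibration rounds contribute zero.

In a probe round with fixed rules, define for each character $\chi$
$$\pi_i(\chi)=\mathbb E\big[\mathbb E[\chi(\tilde x_t^i)\mid r_t^i]^2\big].$$
Conditional expectation given one bit is an orthogonal projection of rank at most two, and $\sum_\chi\pi_i(\chi)$ is its trace. The constant character contributes one. Hence $\pi_i$ has total mass at most one on the nonconstant characters.

By $\mathrm{KL}\le\chi^2$, Parseval's identity, and the independence of the machines' contexts,
$$I(\bar U_t;r_t)\le\sum_{S\ne\emptyset}\prod_i\pi_i(\chi^i_{f,S}).$$
By Step 1, the right side sums to at most $D$ over all $f\in\mathcal F^m$. The law of the rules under $P_0$ does not depend on $f$. The last sum in (14) therefore averages to at most $TD/N^m$ over $f$.

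The left side of (14) averages to $D\operatorname{avg}_fI_0(U_f;\tau)$. Dividing by $D$ proves the lemma. ∎
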